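\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ical}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gap}{\textsc{Gap}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Two Additional Assets Are Necessary and Sufficient for Sparse and Volatile Mean-Reverting Portfolios in Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse mean-reverting portfolio minimizes predictability over $k$ assets subject to a lower bound on volatility. The greedy scheme of Mousavi and Shen for this problem enlarges a support by two assets at a time. We ask how many additional assets a polynomial-time algorithm needs in order to match the globally optimal $k$-asset portfolio, with no loss in predictability and no violation of the volatility bound. For every fixed number $r\ge4$ of factors, the answer is exactly two, unless $\mathrm P=\mathrm{NP}$. For one factor it is exactly one. The upper bounds follow from a general theorem. Given $r$ linear forms and $m$ diagonal quadratic forms of arbitrary signs, with $r$ and $m$ fixed, one can list polynomially many supports of size $k+\min\{r,m\}$ on which every joint value of the forms at a $k$-sparse vector is attained exactly. The number $\min\{r,m\}$ is optimal when $r\ge2m$ or $m\ge2r$. The main tool is a norm, obtained as a fixed point, in which the choice of assets can be discretized and the resulting error can be removed. No convexity, constraint qualification or bound on condition numbers is assumed.
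\end{abstract}

\section{Introduction}\label{sec:intro}

A mean-reverting portfolio is worth trading only if it holds few assets and its price moves enough to pay for the trades. Following Cuturi and d'Aspremont \cite{CA}, Mousavi and Shen \cite{MS} express these requirements by the problem
\[
(P):\qquad \min_{x\in\R^N}\ x^TMx\qquad\text{subject to}\qquad x^TAx\ge\phi,\quad x^Tx=1,\quad \|x\|_0\le k .
\]
Here $A\succ0$ is the covariance matrix, and $M\succ0$ measures predictability in the sense of Box and Tiao \cite{BT}. We write $\nu_k$ for the optimal value, with $\nu_k=+\infty$ if $(P)$ is infeasible. The algorithm of \cite{MS} finds a support of size $k$ by penalty decomposition. It then repeatedly adds the best $s=2$ indices and drops two. A support $\Ical$ is evaluated through the restricted problem
\[
(P_\Ical):\qquad \min_{x\in\R^N}\ x^TMx\qquad\text{subject to}\qquad x^TAx\ge\phi,\quad x^Tx=1,\quad x_{\Ical^c}=0,
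\]
whose semidefinite relaxation is exact \cite[Section 4]{MS}. The value $s=2$ is a design choice there, and the intermediate portfolio of $k+2$ assets is discarded. This suggests a question: \emph{how many additional assets does an efficient algorithm need in order to match the best portfolio of $k$ assets in both predictability and volatility?}

We study this question for factor models, in which
\begin{equation}\label{eq:factor}
M=D_M+W^TF_MW,\qquad A=D_A+W^TF_AW .
\end{equation}
The matrix $W$ is $r\times N$ with $1\le r\le N$, the matrices $F_M,F_A$ are symmetric, and $D_M,D_A$ are diagonal. All five are rational and are given as input. For example, suppose that the covariance $A_0$ and the lag-one autocovariance $A_1$ are each diagonal plus rank $q$, and that the diagonal part of $A_0$ is invertible. By the Woodbury formula, $A=A_0$ and $M=A_1A_0^{-1}A_1^T$ then have the form (\ref{eq:factor}) with $r\le4q$.

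Three lines of work are close to this question. First, sparse PCA is NP-hard in general \cite{MI}, but it is solvable in polynomial time at fixed rank by enumerating the supports selected by a low-dimensional parameter \cite{APK,DP}; see also \cite{SM}. This does not extend to $(P)$, which we show to be NP-hard already for $r=1$. Second, for ridge-regularized convex problems with data of rank $r$, Askari, d'Aspremont and El Ghaoui \cite{AAE} use the Shapley--Folkman theorem to match the $k$-sparse optimum with $k+r+2$ nonzero entries. For ridge regression, Yi and Li \cite{YL} reduce this to $k+r-1$ and show that their bound is tight for the convex relaxation. These methods run in time polynomial in $r$. They treat a single positive definite diagonal form, however, and the excess grows with $r$. Third, Bienstock and Chen \cite{BC} allow several convex separable quadratic constraints and respect the cardinality bound, but they permit a violation $\varepsilon$ of the constraints, at a cost polynomial in $1/\varepsilon$. For semidefinite relaxations of general sparse quadratically constrained problems, see \cite{CL}.

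We show that, for fixed $r$, one can compute polynomially many supports of size $k$ such that a single enlargement by two indices, applied to one of them, matches the global optimum of $(P)$. The list does not depend on $\phi$, so it serves the whole trade-off curve between predictability and volatility. With only one additional index, matching the optimum is NP-hard for every $r\ge4$. The number two counts the quadratic criteria. For $m$ quadratic forms, $\min\{r,m\}$ additional indices suffice to reproduce the values of all the forms exactly, and $m$ are necessary once $r\ge2m$.

The proof uses several known tools: enumeration over few real parameters as in \cite{APK,DP}, dynamic programming over rounded sums as in \cite{IK,BC}, and bases of maximal determinant, also known as Auerbach bases or barycentric spanners \cite{AK}. The new ingredient is Lemma~\ref{lem:frame}, which supplies coordinates in which rounding errors can be corrected exactly. Its self-consistent rescaling is similar in spirit to Lewis weights \cite{CP}. The lower bounds build on a reduction from \cite{BC}.

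Section~\ref{sec:main} states the results and outlines the algorithm. Section~\ref{sec:one} constructs the list of supports, and Section~\ref{sec:two} analyzes their enlargement. Section~\ref{sec:lower} proves the lower bounds.

\medskip
{\it Notation}. We write $[N]=\{1,\dots,N\}$, $S^c=[N]\setminus S$, and $[u;v]$ for vertical concatenation. The indicator vector of $S$ is $\one_S$, the all-ones vector is $\one$, and $e_l$ is a standard unit vector. The columns of $W$ are $w_1,\dots,w_N$, and $W_S$ consists of those indexed by $S$. For a nonsingular matrix $G$, we put $\|v\|_G=\|G^{-1}v\|_\infty$. Floors of vectors are taken entrywise. The bit length of the input is $L$.

\section{Matching the Sparse Optimum with Additional Assets}\label{sec:main}

\subsection{Main Results}

Optimal solutions of $(P_\Ical)$ are usually irrational. To state exact complexity results in the Turing model, we use the following decision problem.

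\medskip\noindent
$\Gap(s)$: given an instance of $(P)$ in the form (\ref{eq:factor}), with $\phi$ rational, and a rational number $\tau$, answer yes if $\nu_k\le\tau$ and no if $\nu_{k+s}>\tau$. In the remaining case, either answer is allowed.

\begin{theorem}\label{thm:P}
Fix $r\ge1$, and let $s=\min\{r,2\}$.
\begin{itemize}
\item[(i)] If $(P)$ is feasible, Algorithm~\ref{alg:main} solves $N^{O(r)}$ restricted problems and returns $y$ with
\[
y^TMy\le\nu_k,\qquad y^TAy\ge\phi,\qquad y^Ty=1,\qquad \|y\|_0\le k+s .
\]
Moreover, $\Gap(s)$ is solvable in time $N^{O(r)}L^{O(1)}$.
\item[(ii)] $\Gap(0)$ is NP-hard. If $r\ge4$, then $\Gap(1)$ is NP-hard. Both statements hold even when $D_M,D_A\succ0$ and $F_M,F_A\succeq0$.
\end{itemize}
\end{theorem}

Part (i) rests on a result about separable quadratic maps. Let $r,m\ge1$ and $d=r+m$. Let $W\in\mathbb Q^{r\times N}$ and $\alpha_1,\dots,\alpha_N\in\mathbb Q^m$ be arbitrary. For $\theta\in\R^m$, define
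\[
\Gamma_\theta(x)=\Big[\,Wx\,;\ \sum_{j=1}^N x_j^2(\alpha_j-\theta)\Big]\in\R^d .
\]
Thus $\Gamma_0$ collects $r$ linear forms and $m$ diagonal quadratic forms. The shift $\theta$ will let us handle the constraint $x^Tx=1$ without spending an asset on it.

\begin{theorem}\label{thm:cover}
From $W$ and $\alpha_1,\dots,\alpha_N$ one can compute, in time $(dN)^{O(d)}L^{O(1)}$, a list $\Ccal$ of $(dN)^{O(d)}$ subsets of $[N]$ with the following property. For all $\theta\in\R^m$, $S\subseteq[N]$ and $x\in\R^N$ with $\supp x\subseteq S$, there exist $C\in\Ccal$, $R\subseteq[N]$ and $y\in\R^N$ such that
\[
|C|=|S|,\qquad |R|\le\min\{\rank W_{S^c},\,m\},\qquad \supp y\subseteq C\cup R,\qquad \Gamma_\theta(y)=\Gamma_\theta(x).
\]
\end{theorem}

Since the last relation is an equality, the theorem applies to every cardinality-constrained problem whose objective and other constraints are functions of $\Gamma_0(x)$.

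\subsection{Overview of the Algorithm}

The first stage lists the supports. For each asset, a few real parameters determine the weight that it receives if it is held. A few more determine a basis $G$ of $\R^d$. For the right parameters, one can tell which of the assets with a large contribution in this basis are held. The contributions of the other assets are bounded, so their sums can be tabulated on a grid of polynomial size.

The second stage removes the grid error by changing at most $d$ weights. At most $\min\{r,m\}$ of these weights belong to assets that were not held.

\begin{algorithm}[H]
\caption{Matching the Optimal Value of $(P)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: the matrices in (\ref{eq:factor}), $\phi$ and $k$. Put $\alpha_j=[(D_M)_{jj};(D_A)_{jj}]$ and $s=\min\{r,2\}$.
\STATE Stage 1: for each $i\in[N]$, run Algorithm~\ref{alg:list} on $[W;e_i^T]$ and $\alpha_1,\dots,\alpha_N$. Let $\Ccal^*$ be the union of the $N$ lists.
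\STATE Stage 2: solve $(P_{C\cup R})$ for every $C\in\Ccal^*$ with $|C|=k$ and every $R\subseteq[N]$ with $|R|\le s$.
\STATE Output: the best solution found. If there is none, report that $(P)$ is infeasible.
\end{algorithmic}
\end{algorithm}

\section{Stage One: A Polynomial List of Supports}\label{sec:one}

We work in the setting of Theorem~\ref{thm:cover} and suppress the dependence on $\theta$. Put
\[
a_j=\alpha_j-\theta,\qquad b_j=[0;a_j],\qquad \gamma_j(\xi)=[\xi w_j;\xi^2a_j],\qquad \gamma_j'(\xi)=[w_j;2\xi a_j].
\]
Then $\Gamma(x)=\sum_j\gamma_j(x_j)$. We will use the identities
\begin{gather}
\gamma_j(\xi+h)=\gamma_j(\xi)+h\gamma_j'(\xi)+h^2b_j,\label{eq:taylor}\\
2\xi b_j=\gamma_j'(\xi)-\gamma_j'(0),\qquad 2\gamma_j(\xi)=\xi\big(\gamma_j'(\xi)+\gamma_j'(0)\big).\label{eq:trap}
\end{gather}

Given $c\in\R^r$, $\mu\in\R^m$ and $\eta\in\R$, define the \emph{candidate weights}
\begin{equation}\label{eq:xi}
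\xi_j=\begin{cases}p_j/q_j&\text{if }|p_j|<|q_j|,\\ 0&\text{otherwise,}\end{cases}
\qquad\text{where}\quad p_j=c^Tw_j,\quad q_j=\eta^j-\mu^Ta_j .
\end{equation}
Here $\eta^j$ is the $j$th power of $\eta$. The first lemma uses a quadratic penalty to show that, up to an arbitrarily small error, all but $m$ of the assets held can be given their candidate weights.

\begin{lemma}\label{lem:weights}
Let $\supp x\subseteq S$, $\|x\|_2\le1/2$ and $\delta>0$. There exist $\bar x\in[-1,1]^N$ with $\supp\bar x\subseteq S$, parameters $(c,\mu,\eta)$, and $E\subseteq S$ with $|E|\le m$, such that
\[
\|\Gamma(\bar x)-\Gamma(x)\|_2\le\delta\qquad\text{and}\qquad \bar x_j=\xi_j\quad\text{for all }j\in S\setminus E .
\]
\end{lemma}

\begin{proof}
For each $J\subseteq S$ with $|J|=m+1$, fix a nontrivial relation $\sum_{j\in J}\lambda_{J,j}a_j=0$. Choose $\eta>1$ with $\eta^N\le2$ that is not a root of any of the finitely many nonzero polynomials $\sum_{j\in J}\lambda_{J,j}\eta^j$. Then, for every $\mu\in\R^m$, at most $m$ indices $j\in S$ satisfy $\eta^j=\mu^Ta_j$.

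Let $\bar x$ minimize the coercive function
\[
u\ \mapsto\ \sum_j\eta^ju_j^2+\delta^{-2}\|\Gamma(u)-\Gamma(x)\|_2^2
\]
over vectors supported in $S$. Its value at $x$ is at most $1/2$. Hence $\|\bar x\|_2<1$ and $\|\Gamma(\bar x)-\Gamma(x)\|_2\le\delta$. Define $c$ and $\mu$ by $[c;\mu/2]=\delta^{-2}(\Gamma(x)-\Gamma(\bar x))$. Stationarity gives $q_j\bar x_j=p_j$ for $j\in S$. Let $E=\{j\in S:q_j=0\}$, so that $|E|\le m$. For $j\in S\setminus E$ we have $|p_j|<|q_j|$, and thus $\bar x_j=\xi_j$.
\end{proof}

We next choose the coordinates. A \emph{frame} is a nonsingular $d\times d$ matrix $G$ each of whose columns has the form $t\gamma_j'(\zeta)$ or $te_l$, with $t,\zeta\in\R$. A weight $\xi\in[-1,1]$ is \emph{flat for $j$} with respect to $G$ if
\begin{equation}\label{eq:flat}
\|\gamma_j'(\xi)\|_G^2\le d\,\max\{1,\|b_j\|_G\}.
\end{equation}

We want the columns of $G$ to be the first-order effects of steps whose second-order effects are small. This requirement is circular. The admissible step lengths depend on the norm in which second-order effects are measured, and the norm depends on the step lengths. Both dependences are monotone, so the requirement can be met at a fixed point.

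\begin{lemma}\label{lem:frame}
Let $\bar x\in[-1,1]^N$, $\supp\bar x\subseteq S$ and $\delta>0$. There exist $B\subseteq[N]$, numbers $t_j\in(0,1]$, and a frame $G$ whose columns are the vectors $t_j\gamma_j'(\bar x_j)$, $j\in B$, together with $d-|B|$ of the vectors $\delta e_l$, such that the following hold.
\begin{itemize}
\item[(i)] $|B\setminus S|\le\min\{\rank W_{S^c},\,m\}$.
\item[(ii)] $t_j^2\|b_j\|_G\le1$ for all $j\in B$.
\item[(iii)] If $j\in S$, then $\bar x_j$ is flat for $j$.
\item[(iv)] If $j\notin S$ and $\xi$ is flat for $j$, then $\|\gamma_j(\xi)\|_G\le3d^6$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_j=\gamma_j'(\bar x_j)$, and note that $z_j=\gamma_j'(0)=[w_j;0]$ for $j\notin S$. For $t\in[0,1]^N$, let $\|\cdot\|_t$ be the norm on $\R^d$ whose unit ball is
\[
\conv\big(\{\pm t_jz_j:j\in[N]\}\cup\{\pm\delta e_l:l\in[d]\}\big).
\]
For $w\in\R^r$, let $|w|_t=\min_{a\in\R^m}\|[w;a]\|_t$. Define
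\[
\rho_j(t)=\max\{1,\|b_j\|_t\}^{1/2},\qquad
\Phi_j(t)=\begin{cases}1/\rho_j(t)&\text{if }j\in S,\\[2pt] 1/\max\{\rho_j(t),\,2d\,|w_j|_t\}&\text{if }j\notin S.\end{cases}
\]
Increasing $t$ enlarges the unit ball, so it cannot increase either norm. Hence $\Phi$ is an order-preserving map of the complete lattice $[0,1]^N$ into itself. By Tarski's theorem \cite{Ta}, such a map has a fixed point $t$. All entries of $t$ are positive, because all values of $\Phi$ are. We write $\rho_j=\rho_j(t)$ and record that
\begin{equation}\label{eq:z}
\|z_j\|_t\le1/t_j\qquad\text{for all }j\in[N].
\end{equation}

Among all $d\times d$ matrices with columns taken from the vectors $t_jz_j$ and $\delta e_l$, let $G$ maximize $|\det G|$, and let $B$ be the set of indices $j$ used. Since $\delta I_d$ is a candidate, $G$ is nonsingular. By Cramer's rule and maximality, each of the vectors $t_jz_j$ and $\delta e_l$ has $G$-norm at most one. Conversely, each column of $G$ has $t$-norm at most one. Therefore
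\begin{equation}\label{eq:equiv}
\|v\|_G\le\|v\|_t\le d\,\|v\|_G\qquad\text{for all }v\in\R^d .
\end{equation}

(i) Let $R=B\setminus S$. The columns $[t_jw_j;0]$, $j\in R$, are linearly independent, so $|R|\le\rank W_{S^c}$. For $j\in R$ we have $|t_jw_j|_t\le1/(2d)$. Choose $f_j\in\R^m$ with $\|[t_jw_j;f_j]\|_t\le1/(2d)$. If $|R|>m$, there is a relation $\sum_{j\in R}\lambda_jf_j=0$ with $\max_j|\lambda_j|=1$. Since the vectors $t_jz_j$, $j\in R$, are columns of $G$, this gives
\[
1=\Big\|\sum_{j\in R}\lambda_jt_jz_j\Big\|_G=\Big\|\sum_{j\in R}\lambda_j[t_jw_j;f_j]\Big\|_G\le\frac{|R|}{2d}\le\frac12,
\]
a contradiction.

(ii) We have $t_j\le1/\rho_j$ and $\|b_j\|_G\le\|b_j\|_t\le\rho_j^2$.

(iii) For $j\in S$, (\ref{eq:z}) and (\ref{eq:equiv}) give $\|z_j\|_G^2\le t_j^{-2}=\rho_j^2\le d\max\{1,\|b_j\|_G\}$.

(iv) By (\ref{eq:flat}) and (\ref{eq:equiv}), $\|\gamma_j'(\xi)\|_t\le d^2\rho_j$. The first block of $\gamma_j'(\xi)$ is $w_j$, so $|w_j|_t\le d^2\rho_j$. The equation $t_j=\Phi_j(t)$ and (\ref{eq:z}) now give $\|\gamma_j'(0)\|_t\le1/t_j\le2d^3\rho_j$. Thus
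\[
\|\gamma_j'(\xi)\|_t+\|\gamma_j'(0)\|_t\le3d^3\rho_j .
\]
The first identity in (\ref{eq:trap}), together with $|\xi|\le1\le\rho_j$, yields
\[
|\xi|\rho_j^2=\max\{|\xi|,\|\xi b_j\|_t\}\le\tfrac32d^3\rho_j .
\]
Hence $|\xi|\rho_j\le\frac32d^3$. By the second identity in (\ref{eq:trap}),
\[
\|\gamma_j(\xi)\|_G\le\|\gamma_j(\xi)\|_t\le\tfrac32d^3|\xi|\rho_j\le\tfrac94d^6 .\qedhere
\]
\end{proof}

The objects in these two lemmas depend on the unknown vector $x$, and the algorithm does not compute them. It needs only the following discrete information. The \emph{pattern} of $(\theta,c,\mu,\eta,G)$, where $G$ is a frame for $\theta$, is the triple $(H,U,g)$ given by
\begin{align*}
U&=\{j:\|\gamma_j(\xi_j)\|_G\le3d^6\},\qquad H=\{j\notin U:\xi_j\text{ is flat for }j\},\\
g_j&=\big\lfloor4dN\,G^{-1}\gamma_j(\xi_j)\big\rfloor\in\mathbb Z^d\qquad\text{for }j\in U .
\end{align*}
To enumerate patterns we use a standard result on sign vectors \cite[Chapter 13]{BPR}. Consider $\sigma$ polynomials of degree at most $\Delta$ in $n$ real variables, where $\Delta\ge2$, with integer coefficients of bit length at most $\ell$. They realize at most $(\sigma\Delta)^{O(n)}$ sign vectors in $\{-,0,+\}^\sigma$, and these can be listed in time $(\sigma\Delta)^{O(n)}\ell^{O(1)}$.

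\begin{lemma}\label{lem:patterns}
There are $(dN)^{O(d)}$ patterns, and they can be listed in time $(dN)^{O(d)}L^{O(1)}$.
\end{lemma}

\begin{proof}
For each column of $G$, fix the index $j$ or $l$ that it uses. There are $(N+d)^d$ choices. The remaining parameters are $\theta,c,\mu,\eta$ and at most two numbers per column, which makes at most $4d$ real variables. The entries of $G$ are polynomials of degree at most three in these variables.

The sign of $q_j^2-p_j^2$ selects the case in (\ref{eq:xi}). In either case, the entries of
\[
G^{-1}b_j,\qquad G^{-1}\gamma_j'(\xi_j),\qquad G^{-1}\gamma_j(\xi_j)
\]
are quotients of polynomials of degree $O(d+N)$, with the nonzero denominator $q_j^2\det G$ in the first case and $\det G$ in the second. Flatness is decided by comparing the fourth powers of the entries of the second vector with $d^2$, and with $d^2$ times the squares of the entries of the first. Membership in $U$ and the value of $g_j$ are decided by comparing the entries of the third vector with the multiples of $1/(4dN)$ in $[-3d^6,3d^6]$.

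Multiply each comparison by an even power of its denominator. The pattern is then determined by the signs of $(dN)^{O(1)}$ polynomials of degree $O(d+N)$, among which we include $\det G$. Their coefficients are rational and have polynomial bit length. We list the realized sign vectors and discard those with $\det G=0$.
\end{proof}

\begin{algorithm}[H]
\caption{Construction of the List $\Ccal$}\label{alg:list}
\begin{algorithmic}[1]
\STATE Input: $W$ and $\alpha_1,\dots,\alpha_N$. Set $\Ccal=\emptyset$.
\FOR{each pattern $(H,U,g)$ and all $Y\subseteq X\subseteq[N]$ with $|X|\le d+m$}
\STATE For each value of $\big(|Z|,\sum_{j\in Z}g_j\big)$ over the sets $Z\subseteq U\setminus X$, find one set $Z$ attaining it.
\STATE For each set $Z$ found, add $Y\cup(H\setminus X)\cup Z$ to $\Ccal$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 3 is carried out by dynamic programming: scan $U\setminus X$ and keep one subset for each value reached so far. Since $\|g_j\|_\infty\le12d^7N$, there are at most $(N+1)(24d^7N^2+1)^d$ values. There are at most $(2N+1)^{2d}$ pairs $(X,Y)$. With Lemma~\ref{lem:patterns}, this proves the bounds on size and time in Theorem~\ref{thm:cover}.

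\section{Stage Two: Exact Correction by Additional Assets}\label{sec:two}

The next lemma shows that an error which is small in the frame can be removed by changing only the weights in $B$. What remains is an error of size $\delta$, which will disappear in a limit.

\begin{lemma}\label{lem:repair}
Let $\bar x,\delta,B$ and $G$ be as in Lemma~\ref{lem:frame}. Suppose that $\hat x\in[-1,1]^N$ agrees with $\bar x$ on $B$ and that $\|\Gamma(\hat x)-\Gamma(\bar x)\|_G\le1/(4d)$. Then there is $y\in[-2,2]^N$ that agrees with $\hat x$ outside $B$ and satisfies $\|\Gamma(y)-\Gamma(\bar x)\|_\infty\le\delta$.
\end{lemma}

\begin{proof}
For $h\in\R^d$ and $j\in B$, let $h_{(j)}$ be the entry of $h$ that multiplies the column $t_j\gamma_j'(\bar x_j)$ in the product $Gh$. Define
\[
\Psi(h)=G^{-1}\Big(\Gamma(\bar x)-\Gamma(\hat x)-\sum_{j\in B}h_{(j)}^2t_j^2b_j\Big).
\]
If $\|h\|_\infty\le1/(2d)$, then Lemma~\ref{lem:frame}(ii) gives
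\[
\|\Psi(h)\|_\infty\le\frac1{4d}+\frac d{4d^2}=\frac1{2d}.
\]
By Brouwer's theorem, $\Psi$ has a fixed point $h$ in this cube. Set $y_j=\bar x_j+t_jh_{(j)}$ for $j\in B$, and $y_j=\hat x_j$ otherwise. Then $y\in[-2,2]^N$. By (\ref{eq:taylor}) and $h=\Psi(h)$,
\[
\Gamma(y)-\Gamma(\bar x)=\sum_{j\in B}h_{(j)}t_j\gamma_j'(\bar x_j)-Gh .
\]
The right-hand side is a combination of distinct vectors $\delta e_l$ with coefficients in $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\Ccal$ be the output of Algorithm~\ref{alg:list}, and fix $\theta$, $S$ and $x$. The equation $\Gamma(y)=\Gamma(x)$ is preserved when $x$ and $y$ are multiplied by the same number, so we may assume that $\|x\|_2\le1/2$.

Let $\delta>0$. Take $\bar x,c,\mu,\eta,E$ from Lemma~\ref{lem:weights}, and then $B,G$ from Lemma~\ref{lem:frame}. Let $(H,U,g)$ be the resulting pattern. Put $X=B\cup E$ and $Y=X\cap S$, so that $|X|\le d+m$.

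Lemma~\ref{lem:frame}(iv) gives $H\subseteq S$. If $j\in S\setminus X$, then $\xi_j=\bar x_j$ is flat for $j$ by Lemma~\ref{lem:frame}(iii), so $j\in H\cup U$. Hence $S$ is the disjoint union
\[
S=Y\cup(H\setminus X)\cup Z_0,\qquad\text{where}\quad Z_0=(S\cap U)\setminus X .
\]
Algorithm~\ref{alg:list} finds $Z\subseteq U\setminus X$ with $|Z|=|Z_0|$ and $\sum_{j\in Z}g_j=\sum_{j\in Z_0}g_j$. The set $C=Y\cup(H\setminus X)\cup Z$ belongs to $\Ccal$, and $|C|=|S|$.

Define $\hat x_j=\bar x_j$ for $j\in X$, $\hat x_j=\xi_j$ for $j\in(H\setminus X)\cup Z$, and $\hat x_j=0$ otherwise. Then $\hat x\in[-1,1]^N$, $\supp\hat x\subseteq C$, and
\[
\Gamma(\hat x)-\Gamma(\bar x)=\sum_{j\in Z}\gamma_j(\xi_j)-\sum_{j\in Z_0}\gamma_j(\xi_j).
\]
Multiply this equation by $4dNG^{-1}$. The integer parts $g_j$ cancel, and the two sums of fractional parts lie in $[0,N]^d$. Therefore $\|\Gamma(\hat x)-\Gamma(\bar x)\|_G\le1/(4d)$.

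Let $R=B\setminus S$, whose size is bounded by Lemma~\ref{lem:frame}(i). Since $B\cap S\subseteq Y\subseteq C$, Lemma~\ref{lem:repair} gives $y\in[-2,2]^N$ with
\[
\supp y\subseteq C\cup R,\qquad\|\Gamma(y)-\Gamma(x)\|_\infty\le2\delta .
\]
Finally, the list $\Ccal$ does not depend on $\delta$, and there are only finitely many pairs $(C,R)$. Along some sequence $\delta\to0$, the pair $(C,R)$ is constant and $y$ converges. The limit has all the required properties.
\end{proof}

We now pass to unit vectors. We allow any number of forms, which also covers criteria involving autocovariances at several lags, such as those in \cite{CA}.

\begin{proposition}\label{prop:sphere}
Let $Q_l=D_l+W^TF_lW$ for $l\in[m]$, with $D_l$ rational and diagonal and $F_l$ symmetric. Put $\alpha_j=[(D_1)_{jj};\dots;(D_m)_{jj}]$. Let $\Ccal^*$ be the union over $i\in[N]$ of the lists for $[W;e_i^T]$ and $\alpha_1,\dots,\alpha_N$. For every $k\in[N]$ and every unit vector $x$ with $\|x\|_0\le k$, there exist $C\in\Ccal^*$ with $|C|=k$, a set $R$ with $|R|\le\min\{r,m\}$, and a unit vector $y$ supported in $C\cup R$, such that
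\[
y^TQ_ly=x^TQ_lx\qquad\text{for all }l\in[m].
\]
\end{proposition}

\begin{proof}
Choose $S\supseteq\supp x$ with $|S|=k$, choose $i$ with $x_i\ne0$, and put $\theta_l=x^TQ_lx$. Apply Theorem~\ref{thm:cover} to $[W;e_i^T]$. The added row vanishes on $S^c$, so $|R|\le\min\{r,m\}$. The resulting vector $y$ satisfies $y_i=x_i\ne0$, $Wy=Wx$, and $y^T(D_l-\theta_lI)y=x^T(D_l-\theta_lI)x$ for all $l$. It follows that
\[
y^T(Q_l-\theta_lI)y=x^T(Q_l-\theta_lI)x=0 .
\]
The vector $y/\|y\|_2$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:P}(i)]
Apply Proposition~\ref{prop:sphere} with $(Q_1,Q_2)=(M,A)$ to an optimal solution of $(P)$. It shows that one of the restricted problems in Algorithm~\ref{alg:main} has optimal value at most $\nu_k$. There are $N^{O(r)}$ such problems, and each has a support of size at most $k+s$. This proves the first statement.

To solve $\Gap(s)$, answer yes exactly when one of these restricted problems has a feasible point of value at most $\tau$. It remains to test this for a given support $\Ical$. Let $T_1=M_{\Ical\Ical}-\tau I$ and $T_2=\phi I-A_{\Ical\Ical}$. Yuan's lemma \cite{Yu} states that if $\max\{u^TT_1u,u^TT_2u\}\ge0$ for all $u$, then some convex combination of $T_1$ and $T_2$ is positive semidefinite. Apply it to $T_1-\varepsilon I$ and $T_2-\varepsilon I$ for small $\varepsilon>0$, using compactness of the sphere. This shows that the required point fails to exist if and only if $\lambda T_1+(1-\lambda)T_2\succ0$ for some $\lambda\in[0,1]$. The leading principal minors of this matrix are polynomials in the single variable $\lambda$, and they can be computed in polynomial time. The result on sign vectors quoted in Section~\ref{sec:one} decides in polynomial time whether they are all positive at some point of $[0,1]$.
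\end{proof}

\section{Necessity of the Additional Assets}\label{sec:lower}

We reduce from the following problem.

\medskip\noindent
\textsc{Zero Sum}: given $\beta\in\mathbb Z^n$ and $\kappa\in[n]$, is there $S\subseteq[n]$ with $|S|=\kappa$ and $\beta^T\one_S=0$?

\medskip\noindent
This problem is NP-complete. Indeed, it is NP-complete to decide whether integers $\pi_1,\dots,\pi_n$ split into two parts of equal size and equal sum \cite[Problem SP12]{GJ}, and one can take $\beta_j=n\pi_j-\sum_i\pi_i$ and $\kappa=n/2$.

As in \cite[Section 4]{BC}, a linear and a quadratic equation force a sparse vector to be an indicator vector. If $\supp u\subseteq S$ and $|S|=\kappa$, then
\begin{equation}\label{eq:indicator}
\|u-\one_S\|_2^2=\|u\|_2^2-2\,\one^Tu+\kappa .
\end{equation}
We use several copies of this device, each of which needs its own additional index.

\begin{proposition}\label{prop:lower}
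Fix integers $r,m$ and $s$ with $1\le s\le\min\{r,m,(r+m)/3\}$.
\begin{itemize}
\item[(i)] Given $W$, $\alpha_1,\dots,\alpha_N$, $k$ and $v\in\mathbb Q^d$, it is NP-hard to distinguish whether $\Gamma_0(x)=v$ has a solution with $\|x\|_0\le k$ or has no solution with $\|x\|_0\le k+s-1$.
\item[(ii)] For every $\kappa\ge1$, there is a map $\Gamma_0$ with $N=2s\kappa$ that has the following property for $k=s\kappa$. Let $\mathcal F$ be a family of sets of size at most $k+s-1$. If every value of $\Gamma_0$ at a $k$-sparse vector is attained by a vector supported in a member of $\mathcal F$, then $|\mathcal F|\ge\binom{2\kappa}{\kappa}/s$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $x=[u^1;\dots;u^s]$ with blocks in $\R^n$, and let $k=s\kappa$. For each block $u$, include in $\Gamma_0$ the forms $\one^Tu$ and $\|u\|_2^2$, and a third form, which is either $\sum_j\beta_ju_j$ or $\sum_j\beta_ju_j^2$. Since $(r-s)+(m-s)\ge s$, the third forms can be chosen so that at most $r$ linear and at most $m$ quadratic forms are used in all. The unused coordinates of $\Gamma_0$ are set to zero. By (\ref{eq:indicator}), a block with at most $\kappa$ nonzero entries whose first two forms equal $\kappa$ is a vector $\one_S$ with $|S|=\kappa$. Its third form then equals $\beta^T\one_S$.

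(i) Prescribe the values $(\kappa,\kappa,0)$ for every block. A solution $S$ of \textsc{Zero Sum} gives the $k$-sparse solution $[\one_S;\dots;\one_S]$. Conversely, a solution with at most $k+s-1$ nonzero entries has a block with at most $\kappa$ of them, and this block solves \textsc{Zero Sum}.

(ii) Take $n=2\kappa$ and $\beta_j=2^j$. Let $S\subseteq[n]$ with $|S|=\kappa$, and suppose that $\Gamma_0([\one_S;\dots;\one_S])$ is attained on $T\in\mathcal F$. The set $T$ meets some block in at most $\kappa$ indices. Since the subset sums of $\beta$ are distinct, these indices form exactly the set $S$. Thus each $T$ serves at most $s$ sets $S$.
\end{proof}

If $r\ge2m$ or $m\ge2r$, we may take $s=\min\{r,m\}$. Part (ii) then shows, without any complexity assumption, that the excess $\min\{r,m\}$ in Theorem~\ref{thm:cover} cannot be lowered. The decision problem in part (i) has the same threshold. Indeed, the real solvability of a fixed number of rational quadratic equations is decidable in polynomial time \cite{GP}. Applying this to each support $C\cup R$ with $|C|=k$ and $|R|\le s$ solves the problem in polynomial time once $k+s-1$ is replaced by $k+s$.

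For $(P)$, the equations have to be encoded by two homogeneous inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:P}(ii)]
Zero rows can be appended to $W$, so it suffices to treat $\Gap(0)$ with $r=1$ and $\Gap(1)$ with $r=4$.

For $r=1$, take $N=n$, $k=\kappa$ and
\[
\tau=1+\|\beta\|_\infty,\qquad M=\tau I+\diag(\beta),\qquad A=M+\one\one^T/\kappa,\qquad\phi=\tau+1 .
\]
If $S$ solves \textsc{Zero Sum}, then $\one_S/\sqrt\kappa$ is feasible and has value $\tau$. Conversely, let $x$ be feasible with $x^TMx\le\tau$. By the Cauchy--Schwarz inequality,
\[
1\ge(\one^Tx)^2/\kappa\ge\phi-x^TMx\ge1 .
\]
Equality holds throughout. Hence $x=\pm\one_S/\sqrt\kappa$ with $|S|=\kappa$, and $x^TMx=\tau$. The latter means that $\beta^T\one_S=0$.

For $r=4$, write $x=[x_0;u^1;u^2]\in\R^{1+2n}$, and take
\[
k=2\kappa+1,\qquad\tau=\phi=\kappa+1,\qquad\varepsilon=\frac1{8(1+\|\beta\|_2^2)} .
\]
Define $W$, $M$ and $A$ by
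\begin{align*}
Wx&=[\,\one^Tu^1-\kappa x_0;\ \beta^Tu^1;\ \one^Tu^2-\kappa x_0;\ \beta^Tu^2\,],\\
x^TMx&=\tau\|x\|_2^2+\|u^1\|_2^2-\kappa x_0^2+\kappa\varepsilon^{-2}\|Wx\|_2^2,\\
x^TAx&=\phi\|x\|_2^2-\|u^2\|_2^2+\kappa x_0^2 .
\end{align*}
The data have polynomial bit length. Both diagonal parts are positive definite, $F_M=\kappa\varepsilon^{-2}I_4$, and $F_A=0$. If $S$ solves \textsc{Zero Sum}, then the normalization of $[1;\one_S;\one_S]$ shows that $\nu_k\le\tau$.

Conversely, suppose that $\nu_{k+1}\le\tau$. Then some $x\ne0$ with $\|x\|_0\le2\kappa+2$ satisfies
\[
\|u^1\|_2^2+\kappa\varepsilon^{-2}\|Wx\|_2^2\le\kappa x_0^2,\qquad\|u^2\|_2^2\le\kappa x_0^2 .
\]
These inequalities force $x_0\ne0$, so we rescale to $x_0=1$. One of the two blocks, say $u$, has at most $\kappa$ nonzero entries. It satisfies
\[
\|u\|_2^2\le\kappa,\qquad|\one^Tu-\kappa|\le\varepsilon,\qquad|\beta^Tu|\le\varepsilon .
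\]
Choose $S\supseteq\supp u$ with $|S|=\kappa$. By (\ref{eq:indicator}), $\|u-\one_S\|_2^2\le2\varepsilon$. Therefore
\[
|\beta^T\one_S|\le\varepsilon+\|\beta\|_2\sqrt{2\varepsilon}\le\tfrac18+\tfrac12<1 .
\]
Since $\beta^T\one_S$ is an integer, it is zero.
\end{proof}

\begin{remark}\rm
The exponent in Theorem~\ref{thm:cover} must grow linearly with $r$ when $m$ is fixed. Take $w_j=[1;j;\dots;j^{r-1}]$ and $k=\lfloor(r-m)/2\rfloor$, with $r\ge m+2$. Any $r$ columns of $W$ are independent. Hence $Wy=Wx$ forces $y=x$ whenever $\|x\|_0=k$ and $\|y\|_0\le k+m$. At least $\binom Nk/\binom{k+m}k$ supports of size $k+m$ are therefore needed.
\end{remark}

\begin{remark}\rm
It matters that the weights are unrestricted and the forms quadratic. The quartic equation $\sum_jx_j^2(1-x_j)^2=0$ forces $x$ to be binary. So does the equation $\sum_jx_j(1-x_j)=0$ under the bounds $0\le x_j\le1$. In either case, two linear equations then encode \textsc{Zero Sum}, and no number of additional assets helps.
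\end{remark}

\section{Conclusion}

In a model with a fixed number of factors, a single enlargement by two assets, applied to a polynomial list of supports, matches the best $k$-asset mean-reverting portfolio at every volatility level. Unless $\mathrm P=\mathrm{NP}$, two additional assets are necessary for four or more factors, and exactly one is needed for a single factor. The algorithm locates this threshold and is not proposed as a practical solver.

Some small cases remain open. For $(P)$ with $r=2$ or $r=3$, the threshold is one or two, and we have not determined which. For general separable quadratic maps, it lies between $\min\{r,m,\lfloor(r+m)/3\rfloor\}$ and $\min\{r,m\}$. These bounds differ only when $m/2<r<2m$.

\end{document}
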